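# Decentralized Matrix Sensing: The Round Complexity of Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d\times d$ matrix of rank $r$ is observed through noiseless Gaussian measurements scattered over a network of $m$ agents. In each round, every agent may broadcast $B$ bits to its neighbors. We determine how many rounds are needed to estimate the matrix, for every graph, every allocation of the data, and every agent. The bounds match up to constant factors in the number of rounds and the sample size, and a polylogarithmic factor in $B$. The lower bound holds for all protocols, with arbitrary messages and unlimited local computation. The graph enters only through the growth of the sample size in its balls, and the cost of crossing the network *multiplies* the cost of finding the signal subspace. In particular, at the centralized sample size, with evenly split data and messages of $d^{2-\Omega(1)}$ bits, every network of bounded degree needs $\Omega(\log m\cdot\log d)$ rounds. This matches the round count of Maros and Scutari's decentralized gradient method on expanders. The main tool is an information inequality for a single agent that holds exact measurements and interacts freely with the others.

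## 1 Introduction

Matrix sensing asks for a low-rank matrix given a few linear measurements of it. We consider $m$ agents on a connected undirected graph, who observe

$$y_\ell=\langle A_\ell,Z\rangle,\qquad \ell\in\mathcal D_j,\quad j\in[m].\tag{1}$$

Agent $j$ holds the $n_j=|\mathcal D_j|$ pairs $(A_\ell,y_\ell)$, and $N=\sum_jn_j$. The unknown $Z\in\mathbb R^{d\times d}$ is positive semidefinite, with rank $r$ and $\|Z\|_F=1$. The $A_\ell$ are independent symmetric Gaussian matrices. A central solver needs $N\asymp dr$ measurements [3]. A single agent typically has far fewer, and sending $d\times d$ matrices is too expensive.

Maros and Scutari [1] showed that thin factors suffice. They analyzed decentralized gradient descent on the Burer–Monteiro factorization, from a small random initialization. For bounded rank and condition number, it reaches inverse-polynomial accuracy in $O(\log d)$ iterations, beginning with a spectral phase that imitates the power method. Their connectivity condition is met by $O(\log m/(1-\rho))$ gossip rounds per iteration, where $1-\rho$ is the spectral gap of the network.

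Their bound is thus a product of a statistical factor and a network factor. It leaves open how much of this product belongs to the problem itself. A better protocol might use nonlinear messages, exploit the exactness of (1), or let the spectral phase advance while information is still crossing the network. This paper identifies the trade-off between sample size, topology and communication that no protocol can improve.

### 1.1 Related works

• **Algorithms:** The guarantees of [1] extend the centralized analysis of [2]. For decentralized stochastic gradient descent, [4] shows that an effective number of neighbors predicts performance better than the spectral gap. These works concern specific algorithms.

• **Lower bounds for restricted methods:** The multi-round lower bounds for distributed optimization in [5, 6, 7] use worst-case objectives and restrict how iterates or messages are formed. For spiked matrices, a nearly logarithmic number of adaptive rounds is necessary with matrix–vector queries [8] or linear measurements [9]. Neither query model involves a network or allows arbitrary functions of the data.

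• **Information-theoretic lower bounds:** Bounds on the total communication in distributed estimation appear in [10, 11]. The work [12] separates interactive from noninteractive protocols, and [14] bounds computation time over networks of noisy channels. We use the product structure of transcripts as in [10]. Our one-agent inequality is related to the symmetric data-processing inequality used in [13] for independent pairs of correlated scalars.

• **Nearly exact and exact measurements:** Memory–sample bounds for linear regression in these regimes are proved in [15, 16], the latter using posterior replicas. We also use replicas, and condition on them as in correlation rounding [17]. Testing a protocol on inputs with a different correlation is an idea from the Gap-Hamming lower bound [18].

### 1.2 Major contributions

• **Guarantees:** **(i)** We define an explicit index $\tau_i$ of the network and prove that every protocol needs $\tau_i/14$ rounds before agent $i$ has even a rough estimate (Theorem 1). **(ii)** We match this bound (Theorem 2). The protocol is standard subspace iteration [19, 20], pipelined on a well-chosen ball, so the novelty lies in the lower bound. **(iii)** We deduce the optimal number of rounds on complete graphs, expanders, rings and grids (Corollary 1).

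• **Analysis:** We bound the information that one agent contributes by its share of the $dr$ required measurements, times the information already in its causal past, plus a small bandwidth term. This bound is linear in the local sample size. It can therefore be summed over any graph, with no assumption of regularity or expansion.

## 2 Preliminaries

### 2.1 Notations

$\mathbb S$ is the space of symmetric $d\times d$ matrices with the Frobenius inner product, and $\|\cdot\|$ is the operator norm. Each $A_\ell$ is standard Gaussian in $\mathbb S$. We write $\mathsf N$ for the standard Gaussian law on $\mathbb S^n$, and $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ or $\mathbb S^n$. Mutual information, relative entropy and quadratic Wasserstein distance are $\mathsf I$, $\mathsf D$ and $\mathsf W_2$. Logarithms are natural, and $\log_+=\max\{\log,0\}$. The constants $c,C>0$ are universal and may change from line to line.

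### 2.2 Basic definitions and assumptions

**Definition 1** (protocol). *In each round of a $B$-bit protocol, every agent sends one $B$-bit string to all its neighbors. The string is any Borel function of its data, the strings it has received, and a shared random seed. After $T$ rounds, agent $i$ outputs an estimate $\hat Z$ of the same form. All agents know the graph and the $n_j$.*

The hard instance is

$$Z=UU^\top/\sqrt r,\qquad U\in\mathbb R^{d\times r}\text{ uniformly distributed with }U^\top U=I_r.\tag{2}$$

Let $\mu$ be its law and $\mathcal Z$ its support. These matrices have condition number one.

**Assumption 1.** *For a sufficiently small universal $c_0>0$, we have $r\le c_0d$, $\ 12\log(2m)\le c_0dr$, and $B\ge dr$.*

### 2.3 The network index and a one-agent inequality

Let $N_j(h)$ be the number of measurements held within $h$ hops of agent $j$.

**Definition 2** (network index). *For $s,B>0$,*

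$$\tau_i(s,B):=\min_{j\in[m],\ h\in\mathbb Z_{\ge0}:\ N_j(h)\ge2s}\left\{\operatorname{dist}(i,j)+h+h\,\frac{\log_+\!\big(d^2/(hB)\big)}{\log\big(N_j(h)/s\big)}\right\}.\tag{3}$$

*The last term is zero for $h=0$, and $\min\emptyset=\infty$.*

Now consider one agent, with $n\ge1$ measurements. Its responses $y\in\mathbb R^n$ are standard Gaussian whatever $Z\in\mathcal Z$ is, so we condition on them. For $z\in\mathcal Z$ and $\eta\in[0,1]$, let $P_z$ be the law of $\mathbf A=(A_1,\dots,A_n)$, where

$$A_\ell=(y_\ell+\eta\xi_\ell)\,z+\Xi_\ell-\langle\Xi_\ell,z\rangle z,\tag{4}$$

with independent standard Gaussians $\xi_\ell\in\mathbb R$ and $\Xi_\ell\in\mathbb S$. Model (1) is the case $\eta=0$. We work with $\eta>0$ to keep entropies finite, and prove bounds that do not depend on $\eta$. Let $Z\sim\mu$ and $\mathbf A\sim P_Z$.

**Definition 3** (transcript). *A transcript is a finite-valued random variable $\Pi$ with*

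$$\mathbb P(\Pi=\omega\mid Z,\mathbf A)=1_{R_\omega}(\mathbf A)\,g_\omega(Z),$$

*where $g_\omega\ge0$ and $\sum_\omega1_{R_\omega}(\mathbf a)g_\omega(z)=1$ for all $\mathbf a\in\mathbb S^n$ and $z\in\mathcal Z$.*

This describes any conversation between the agent and a party that knows $Z$. Define

$$b_0:=\mathbb E\log\frac1{P_Z(R_\Pi)},\qquad K:=\mathbb E\log\frac{P_Z(R_\Pi)}{\mathsf N(R_\Pi)},\qquad G:=\mathbb E\,\mathsf D(P_{\mathbf A|\Pi}\|\mathsf N)-b_0,$$

and let $\phi(b):=(b/d^2)^{1/3}+b/d^2$. In the network, $b_0$ will be at most the number of bits the agent has sent, and $K$ will be its contribution to the information about $Z$.

**Proposition 1.** *There is a universal $c_*>0$ with the following property. Suppose $r\le c_*d$ and $v:=n+|y|^2\le c_*dr$. For every $\eta\in(0,1]$, every transcript, and every $b\ge\max\{b_0,dr\}$,*

$$0\le K\le G\le Cv\left(\frac{\mathsf I(Z;\Pi)}{dr}+\phi(b)\right).\tag{5}$$

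## 3 Main Results

**Theorem 1.** *Consider (1) under Assumption 1, on any connected graph, with any $n_1,\dots,n_m\ge0$, and with $Z\sim\mu$. Suppose that, after $T$ rounds of a $B$-bit protocol, agent $i$ achieves $\|\hat Z-Z\|_F\le1/2$ with probability at least $1/2$. Then*

$$T\ge\tfrac1{14}\,\tau_i(c_0dr,B).\tag{6}$$

**Theorem 2.** *There is a universal $C_0$ with the following property. Let $\varepsilon\in(0,1/2]$, $w=\lceil C_0\log^2(Nd/\varepsilon)\rceil$, $d\ge C_0r$ and $B\ge C_0drw$. For every network and agent $i$, there are $B$-bit protocols that achieve $\|\hat Z-Z\|_F\le\varepsilon$ with probability at least $0.9$:*

*(i) for every $Z$ in (1), within $C\,\tau_i(C_0dr/\varepsilon^2,\,B/w)$ rounds;*

*(ii) for every $Z$ in (1) with $\lambda_r(Z)\ge\lambda$, where $\lambda>0$ is given, within $C$ times the index (3) evaluated at $(16C_0dr/\lambda^2,\,B/w)$, with $\log(1/\varepsilon)$ added to the numerator.*

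• *On the index:* An optimal protocol picks one ball, runs subspace iteration inside it, and forwards the result. One iteration takes order $h$ rounds and moves $hB$ bits. It multiplies the squared overlap with the signal, initially about $hB/d^2$, by about $N_j(h)/(dr)$. Theorem 1 says that no other use of the network does substantially better.

• *On the model:* Theorem 1 also holds with independent measurement noise, since agents can add such noise themselves. If an agent may send different strings to different neighbors, it holds with $B$ multiplied by the maximum degree.

**Corollary 1.** *Fix $a\ge1$. Under the assumptions of both theorems with $\varepsilon=1/2$, let all $n_j=n\le c_0dr$, $\ 8C_0dr\le N\le d^a$, and $B\le d^{2-1/a}$. The optimal number of rounds has the following order. The constants depend only on $a$ and the graph family.*

| Network | $B$-bit messages | Arbitrarily long messages |
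|---|---|---|
| Complete graph | $\dfrac{\log d}{\log(N/dr)}$ | $1$ |
| Bounded-degree expander | $\dfrac{\log m\,\log d}{\log(N/dr)}$ | $\log(dr/n)$ |
| Ring ($D=1$) or $D$-dimensional cubic grid, if $h_0B\le d^{2-1/a}$ | $h_0\log d$ | $h_0:=(dr/n)^{1/D}$ |

*The lower bounds in the second row hold on every graph of bounded degree. For bounded rank and condition number, and $N/d$ above a large constant, the middle column is also the complexity of reaching error $d^{-a}$.*

• *On decentralized gradient descent:* Take bounded rank and condition number, and $N\asymp d$. On expanders, the method of [1], analyzed in exact arithmetic, uses $O(\log m\log d)$ rounds. No protocol with $d^{2-\Omega(1)}$-bit messages improves on this order on any bounded-degree topology. On a ring, the guarantee of [1] is $O(m^2\log m\log d)$ rounds, whereas the optimum is $m\log d$ when $mB\le d^{2-\Omega(1)}$.

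• *On the value of more data:* Adding agents to a ring does not reduce the order of the round count. On an expander, $N\ge(dr)^{1+\Omega(1)}$ reduces it to $\log m$. The benefit of extra data depends on how quickly balls grow.

• *On what is not matched:* The two theorems evaluate the index at sample thresholds that differ by a constant factor. Theorem 1 has no $\log(1/\varepsilon)$ term, so we do not claim optimality for errors smaller than every power of $1/d$.

### 3.1 Sketch of the proof of Theorem 1

Let $dr\cdot x_j^t$ be the information about $Z$ in the $t$-th message of agent $j$ and all messages that can influence it. Summing (5) over these messages' authors gives

$$x_j^t\le\frac C{dr}\sum_{j'}v_{j'}\Big(x_{j'}^{t'}+\phi(t'B)\Big),\qquad t'=t-\operatorname{dist}(j,j'),\tag{7}$$

where the sum is over agents with $t'\ge1$. This is a renewal inequality. Its solutions grow at an exponential rate of order $\max_{j,h}h^{-1}\log(N_j(h)/s)$ at most, with $s=c_0dr$. They must grow from a power of $hB/d^2$ to a constant, which gives (6).

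The work is in Proposition 1. We draw many replicas of $Z$ from its posterior given $(\mathbf A,\Pi)$ and reveal them one at a time. This spreads the cost $b$ of the messages over the replicas. What remains is a drift: the correlation between the next replica and the current conditional mean of the data.

A direct estimate of the drift would give a coefficient $\sqrt{v/(dr)}$, too large to sum over a network. We instead use that a protocol is also defined on data that violate (1). By optimal transport, we construct data and a signal with the same conditional marginals but a stronger correlation. Comparing the two input laws forces the drift to be of second order, which gives the coefficient $v/(dr)$.

# Supplementary Material

## A Preliminaries: Properties of the Prior

We assume $r\le c_*d$, so $d$ is large. Since $\mathbb E_\mu Z=(\sqrt r/d)I_d$,

$$\langle\mathbb E_\mu Z,z\rangle=r/d\qquad\text{for all }z\in\mathcal Z.\tag{8}$$

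The following lemmas are proved in Appendix F.

**Lemma 1.** *(i) Every law $\nu$ on $\mathcal Z$ satisfies $\mathsf W_2^2(\nu,\mu)\le C\,\mathsf D(\nu\|\mu)/(dr)$.*

*(ii) If $H\in\mathbb S$ and $\|H\|\le d\sqrt r/64$, the covariance of $\mu_H\propto e^{\langle H,\cdot\rangle}\mu$ has operator norm at most $C/d^2$.*

**Lemma 2.** *Let $Y^0=\beta Z^0+\Xi$, where $Z^0\sim\mu$, $\Xi$ is an independent standard Gaussian in $\mathbb S$, and $0<\beta\le\sqrt{dr}/192$. For every measurable $f:\mathcal Z\to\mathbb S$ with $\|f\|_F\le1$,*

$$\mathbb E\,\big\|\mathbb E[f(Z^0)\mid Y^0]-\mathbb Ef(Z^0)\big\|_F^2\le C\beta^2/d^2.$$

**Lemma 3.** *Let $\mathcal E\subset\mathbb S$ be a subspace of dimension at most $k\le d^2/64$. Every law $\nu$ on $\mathcal Z$ satisfies*

$$\mathbb E_\nu\log\frac1{\operatorname{dist}_F^2(Z,\mathcal E)}\le C\left(\frac{\mathsf D(\nu\|\mu)}{dr}+\frac k{d^2}+\frac rd\right).$$

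## B Proof of Proposition 1

Let $(Q_z)$ be any measurable family of laws on $\mathbb S^n$. By Definition 3, $\omega\mapsto Q_z(R_\omega)g_\omega(z)$ is a probability vector. The actual law of $\Pi$ given $Z=z$ is $P_z(R_\omega)g_\omega(z)$. Nonnegativity of relative entropy therefore gives

$$\mathbb E\log\frac1{Q_Z(R_\Pi)}\ge b_0.\tag{9}$$

Taking $Q_z=\mathsf N$ gives $K\ge0$. A law supported on $R$ has relative entropy at least $\log(1/Q(R))$ with respect to any $Q$. Hence $K\le G$, and it remains to bound $G$.

### B.1 Step 1: Replicas

Put $e_\eta=\frac n2(\eta^2-1-\log\eta^2)$ and $D_0=\mathsf D(P_z\|\mathsf N)=|y|^2/2+e_\eta$. Since $P_{\mathbf A|\Pi,Z}$ is $P_Z$ conditioned on $R_\Pi$, we have $\mathbb E\,\mathsf D(P_{\mathbf A|\Pi,Z}\|\mathsf N)=D_0+b_0$. Thus

$$\mathsf I(\mathbf A;Z\mid\Pi)=D_0-G.$$

Fix an integer $2\le k\le d^2/64$. Given $(\mathbf A,\Pi)$, draw $Z_1,\dots,Z_k$ independently from the conditional law of $Z$. Each $(Z_u,\mathbf A,\Pi)$ has the law of $(Z,\mathbf A,\Pi)$. Define

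$$\mathcal F_u=(\Pi,Z_1,\dots,Z_u),\quad J_u=\mathsf I(Z_u;\mathcal F_{u-1}\mid\Pi),\quad G_u=G+J_u,\quad\bar G=\frac1k\sum_{u=1}^kG_u.$$

Then $G_u\ge G_1=G\ge0$. Conditional independence gives $\mathsf I(\mathbf A;Z_u\mid\mathcal F_{u-1})=D_0-G_u$. In particular, all $G_u$ are finite. By the chain rule,

$$\mathbb E\,\mathsf D(P_{\mathbf A|\mathcal F_k}\|\mathsf N)=b_0+kD_0-\sum_{u=2}^kG_u.\tag{10}$$

Let $\Gamma=(\langle Z_u,Z_{u'}\rangle)_{u,u'}$ and $\Lambda=-\mathbb E\log\det\Gamma\ge0$. The determinant is the product of the squared distances from each $Z_u$ to the span of its predecessors. Also,

$$\mathbb E\,\mathsf D(P_{Z_u|\mathcal F_{u-1}}\|\mu)=\mathsf I(Z;\Pi)+J_u.\tag{11}$$

Applying Lemma 3 conditionally on $\mathcal F_{u-1}$ yields

$$\Lambda\le Ck\left(\iota+\frac k{d^2}+\frac rd\right),\qquad\iota:=\frac{\mathsf I(Z;\Pi)+\bar G}{dr}.\tag{12}$$

### B.2 Step 2: Reduction to a drift

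Let $\bar{\mathbf A}=\mathbb E[\mathbf A\mid\mathcal F_k]$. Given $\mathcal F_k$, define a centered Gaussian law $\mathsf N'$ by

$$\log\frac{d\mathsf N'}{d\mathsf N}(\mathbf a)=\frac n2\log\det\big(I+(\eta^{-2}-1)\Gamma\big)-\frac{\eta^{-2}-1}2\sum_{\ell,u}\langle a_\ell,Z_u\rangle^2.$$

With $\Delta=\mathbb E\,\mathsf D(P_{\mathbf A-\bar{\mathbf A}|\mathcal F_k}\|\mathsf N')$, the left side of (10) equals

$$\tfrac12\mathbb E|\bar{\mathbf A}|^2+\Delta+\mathbb E\log\frac{d\mathsf N'}{d\mathsf N}(\mathbf A-\bar{\mathbf A}).$$

We have $\mathbb E\langle A_\ell-\bar A_\ell,Z_u\rangle^2\le\operatorname{Var}\langle A_\ell,Z_u\rangle=\eta^2$. Concavity and $\det\Gamma\le1$ give $\log\det(\eta^2I+(1-\eta^2)\Gamma)\ge\log\det\Gamma$. So the last expectation is at least $ke_\eta-n\Lambda/2$. The terms in $\eta$ cancel in (10), leaving

$$\sum_{u=2}^kG_u+\tfrac12\mathbb E|\bar{\mathbf A}|^2+\Delta\le b+\frac{k|y|^2}2+\frac{n\Lambda}2.\tag{13}$$

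Write $y=|y|\hat y$ with $|\hat y|=1$, and set

$$Y=\sum_\ell\hat y_\ell A_\ell,\qquad M_u=\mathbb E[Y\mid\mathcal F_u],\qquad X_u=\mathbb E\langle M_{u-1},Z_u\rangle.$$

We call $X_u$ the drift. The sequence $M_u$ is a martingale, $\|Z_u\|_F=1$, and $\mathbb E\langle M_u,Z_u\rangle=|y|$. Hence

$$\mathbb E|\bar{\mathbf A}|^2\ge\sum_{u=1}^k\mathbb E\|M_u-M_{u-1}\|_F^2\ge\sum_{u=1}^k(|y|-X_u)^2\ge k|y|^2-2|y|\sum_{u=1}^kX_u.$$

Since $\sum_{u\ge2}G_u\ge k\bar G/2$, (13) gives

$$\frac{\bar G}2\le\frac bk+\frac{n\Lambda}{2k}+\frac{|y|}k\sum_{u=1}^kX_u.\tag{14}$$

We need one more consequence of (13). The covariance of $\mathsf N'$ is at most the identity, and differs from it in at most $nk$ directions. By Talagrand's Gaussian transport inequality $\mathsf W_2^2\le2\mathsf D$ [21] and the triangle inequality,

$$\mathbb E\,\mathsf W_2^2(P_{\mathbf A|\mathcal F_k},\mathsf N)\le3\big(\mathbb E|\bar{\mathbf A}|^2+2\Delta+nk\big)\le3(2b+kv+n\Lambda).\tag{15}$$

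By convexity of $\mathsf W_2^2$, the same bound holds with any $\mathcal F_u$, $0\le u\le k$, in place of $\mathcal F_k$.

### B.3 Step 3: Bounding the drift

Fix $u\in[k]$, and put $\mathcal F=\mathcal F_{u-1}$ and $\beta=4\sqrt v$. Take $(Z^0,Y^0)$ as in Lemma 2, independent of $\mathcal F$. Given $\mathcal F$, make three draws using independent randomness:

1. Draw $Z'$ from $Z^0$ through a $\mathsf W_2$-optimal coupling of $\mu$ with $P_{Z_u|\mathcal F}$.
2. Draw $Y'$ from $Y^0$ through a $\mathsf W_2$-optimal coupling of $P_{Y^0}$ with $P_{Y|\mathcal F}$.
3. Draw $\mathbf A'$ from the conditional law of $\mathbf A$ given $\mathcal F$ and $Y=Y'$.

Then $(\mathcal F,Z')\sim(\mathcal F,Z_u)$ and $(\mathcal F,\mathbf A')\sim(\mathcal F,\mathbf A)$. The map $\mathbf A\mapsto Y$ is 1-Lipschitz and sends $\mathsf N$ to the law of $\Xi$, and $\|Y^0-\Xi\|_F=\beta$. So Lemma 1(i), (11) and (15) give

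$$\mathbb E\|Z'-Z^0\|_F^2\le C\,\frac{\mathsf I(Z;\Pi)+J_u}{dr},\qquad\mathbb E\|Y'-Y^0\|_F^2\le C(b+kv+n\Lambda).\tag{16}$$

**Upper bound on the new correlation.** Given $\mathcal F$, the variables $Z',Z^0,Y^0,\mathbf A'$ form a Markov chain, and $\mathsf I(Z^0;Y^0)\le\beta^2/2$. Thus $\mathsf I(Z';\mathbf A'\mid\Pi)\le J_u+\beta^2/2$, and

$$\mathbb E\,\mathsf D(P_{\mathbf A'|\Pi,Z'}\|\mathsf N)\le b_0+G_u+\beta^2/2.$$

Let $Q_z$ be $\mathsf N$ shifted by $(\beta\hat y_\ell z)_{\ell}$. The left side equals

$$\mathbb E\,\mathsf D(P_{\mathbf A'|\Pi,Z'}\|Q_{Z'})+\beta\,\mathbb E\langle Y',Z'\rangle-\beta^2/2.$$

Almost surely $\mathbf A'\in R_\Pi$, and $(\Pi,Z')\sim(\Pi,Z)$. By (9), the first term is at least $b_0$. Consequently,

$$\beta\,\mathbb E\langle Y',Z'\rangle\le G_u+\beta^2.\tag{17}$$

**Lower bound on the new correlation.** With $\bar Z=\mathbb E[Z'\mid\mathcal F]$,

$$\mathbb E\langle Y',Z'\rangle=X_u+\mathbb E\langle Y^0,Z'-\bar Z\rangle+\mathbb E\langle Y'-Y^0,Z'-\bar Z\rangle.$$

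The noise $\Xi$ is independent of $(\mathcal F,Z')$. By (8), the middle term equals

$$\beta\Big(1-\tfrac12\mathbb E\|Z'-Z^0\|_F^2-\frac rd\Big).$$

In the last term, the Markov property lets us replace $Z'$ by $\mathbb E[Z'\mid Y^0,\mathcal F]$. Apply Lemma 2 conditionally on $\mathcal F$, with $f(Z^0)=\mathbb E[Z'\mid Z^0,\mathcal F]$. By Cauchy–Schwarz, that term is at least $-C(\beta/d)(\mathbb E\|Y'-Y^0\|_F^2)^{1/2}$.

On substituting in (17), the leading terms $\beta^2$ cancel. Using (16),

$$\beta X_u\le G_u+C\beta^2\left(\frac{\mathsf I(Z;\Pi)+J_u}{dr}+\frac rd+\frac{\sqrt{b+kv+n\Lambda}}d\right).\tag{18}$$

### B.4 Step 4: Choosing the number of replicas

Write $\phi=\phi(b)$, and set

$$\theta=\min\{(b/d^2)^{1/3},\,1/12\},\qquad k=\lceil\theta^2d^2/v\rceil.$$

Since $b\ge dr$, we have $\theta^2d^2\ge dr/144\ge2v$. Hence $2\le k\le d^2/64$ and $kv\le2\theta^2d^2$. Each of $\theta$, $r/d$ and $\sqrt b/d$ is at most $\phi$, and $b/k\le144v\phi$. From (12),

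$$\frac\Lambda k\le C(\iota+\phi),\qquad\frac{\sqrt{n\Lambda}}d\le C\theta\sqrt{\iota+\phi}\le C(\iota+\phi).$$

Average (18) over $u$ and insert it in (14). As $|y|/\beta\le1/4$ and $|y|\beta\le4v$,

$$\frac{\bar G}4\le Cv\left(\frac{\mathsf I(Z;\Pi)+\bar G}{dr}+\phi\right).$$

For small $c_*$, the term $\bar G$ on the right can be absorbed on the left. Since $G\le\bar G$, this proves (5). ∎

## C Proof of Theorem 1

Let $s=c_0dr$. Call $(j,h)$ *admissible* if $\operatorname{dist}(i,j)\le T$, $\ 0\le h\le T$, and $N_j(h)\ge2s$. If some $(j,0)$ is admissible, then $\tau_i(s,B)\le T$ and we are done. So assume that $n_j<2s$ for every agent within distance $T$ of $i$. No other agent can influence the output.

### C.1 Step 1: Reductions

**Finite output.** Replace $\hat Z$ by a nearest point $\tilde Z$ in a $1/4$-net of $\mathcal Z$ with at most $e^{Cdr}$ points. On success, $\|\tilde Z-Z\|_F\le5/4$, so $\langle\tilde Z,Z\rangle\ge1/5$. From now on, success means this last inequality. We treat $\tilde Z$ as the message of agent $i$ in round $T+1$. As $B\ge dr$, any agent's first $t$ messages have at most $CtB$ bits.

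**Fixed responses.** Let $v_j=n_j+\sum_{\ell\in\mathcal D_j}y_\ell^2$. Use $\mathbb P(\chi^2_n>2n+3x)\le e^{-x}$ with $x=s/3$, and a union bound over at most $m^2$ balls. With probability at least $15/16$,

$$\sum_{j':\,\operatorname{dist}(j,j')\le h}v_{j'}\le3N_j(h)+s\qquad\text{for all }j,h.\tag{19}$$

Fix responses satisfying (19), and a seed, for which the conditional success probability exceeds $2/5$. We still have $Z\sim\mu$. Given $Z$, the agents' designs are independent and follow (4) with $\eta=0$. Every relevant agent has $v_j\le7s\le c_*dr$.

**Positive $\eta$.** Couple an agent's designs $\mathbf A^\eta$ through (4). Proposition 1, applied to a constant transcript, gives $\mathsf D(P_{\mathbf A^\eta}\|\mathsf N)\le Cv_j$ for all $\eta\in(0,1]$. By lower semicontinuity, this also holds at $\eta=0$.

Let $R$ be a Borel set and $\zeta\in(0,1)$. By Lusin's theorem, $1_R$ is continuous on a compact set $F$ with $\mathsf N(F^c)\le\zeta$. The entropy bound gives

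$$\mathbb P(\mathbf A^\eta\notin F)\le\frac{Cv_j+\log2}{\log(1/\zeta)}\qquad\text{for all }\eta\in[0,1].$$

Since $\mathbf A^\eta\to\mathbf A^0$, it follows that $\mathbb P(1_R(\mathbf A^\eta)\ne1_R(\mathbf A^0))\to0$. The protocol depends on the data through finitely many such indicators. We may therefore fix $\eta>0$ for which the success probability is at least $1/3$.

**Required information.** Always $\langle\tilde Z,Z\rangle\ge0$. By (8) and Lemma 1(i),

$$\frac1{15}\le\mathbb E\langle\tilde Z,Z\rangle\le\frac rd+C\sqrt{\frac{\mathsf I(Z;\tilde Z)}{dr}}.$$

Hence, for a universal $c_1>0$ and all $c_0\le1/30$,

$$\mathsf I(Z;\tilde Z)\ge c_1dr.\tag{20}$$

### C.2 Step 2: The renewal inequality

Let $1\le t\le T+1-\operatorname{dist}(i,j)$. Define $\Pi_j^t$ to consist of the first $t'=t-\operatorname{dist}(j,j')$ messages of each agent $j'$ with $t'\ge1$. This collection contains every message on which its members depend. Put $x_j^t=\mathsf I(Z;\Pi_j^t)/(dr)$.

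For a value $\omega$, let $R_{j',\omega}$ be the set of designs for which agent $j'$, hearing what $\omega$ records, sends what $\omega$ records. By induction on time, $\Pi_j^t=\omega$ exactly when every design lies in its set $R_{j',\omega}$. These product sets partition the whole space of designs. In particular, $\prod_{j'}\mathsf N(R_{j',\omega})$ is a probability vector that does not depend on $Z$. Using it as a reference law,

$$\mathsf I(Z;\Pi_j^t)\le\sum_{j'}\mathbb E\log\frac{P_Z(R_{j',\Pi_j^t})}{\mathsf N(R_{j',\Pi_j^t})}.\tag{21}$$

Here $P_Z$ and $\mathsf N$ refer to the design of agent $j'$. Agents with no data contribute zero.

The set associated with $j'$ is the same whether it is computed from $\Pi_j^t$ or from $\Pi_{j'}^{t'}$. The latter is a transcript for agent $j'$ in the sense of Definition 3, with $g_\omega(z)=\prod_{j''\ne j'}P_z(R_{j'',\omega})$. So the summand in (21) is the quantity $K$ of that transcript.

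Given $Z$ and the other agents' designs, that transcript takes at most $2^{Ct'B}$ values, and each possible value $\omega$ has probability $P_Z(R_{j',\omega})$. Thus $b_0$ is a conditional entropy, and $b_0\le Ct'B$. Proposition 1 now gives (7).

### C.3 Step 3: Solving the inequality

First suppose that no pair is admissible, so $N_i(T)<2s$. Merge all agents within distance $T$ of $i$ into one agent, which has $v\le7s$, and take $\Pi=\tilde Z$. As in (21), and by Proposition 1,

$$\mathsf I(Z;\tilde Z)\le K\le Cc_0\big(\mathsf I(Z;\tilde Z)+dr\big).$$

For small $c_0$ this contradicts (20).

So admissible pairs exist. Let $(j_*,h_*)$ maximize $h^{-1}\log(N_j(h)/s)$ among them, and call the maximum $\gamma$. Then $1\le h_*\le T$ and $\gamma\ge(\log2)/h_*$. Also, $N_j(h)\le2se^{\gamma h}$ whenever $\operatorname{dist}(i,j)\le T$ and $0\le h\le T$. For such $j$, (19) gives

$$\sum_{j':\,\operatorname{dist}(j,j')\le T}v_{j'}e^{-2\gamma\operatorname{dist}(j,j')}\le\int_0^\infty2\gamma e^{-2\gamma\xi}\cdot7se^{\gamma\xi}\,d\xi=14s.$$

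Moreover, $\phi(t'B)\le\max\{1,t'/h_*\}\,\phi(h_*B)\le e^{\gamma t'}\phi(h_*B)$.

Let $x_*$ be the maximum of $e^{-2\gamma t}x_j^t$ over the pairs $(j,t)$ of Step 2. Multiplying (7) by $e^{-2\gamma t}$ gives

$$x_*\le14Cc_0\big(x_*+\phi(h_*B)\big).$$

For small $c_0$, this implies $x_*\le\frac{c_1}2\phi(h_*B)$. By (20), $x_i^{T+1}\ge c_1$. Therefore

$$\phi(h_*B)\,e^{2\gamma(T+1)}\ge2.$$

Since $\phi(b)\le2(b/d^2)^{1/3}$ for $b\le d^2$, we get $\log_+(d^2/(h_*B))\le6\gamma(T+1)\le12\gamma T$. Evaluating (3) at $(j_*,h_*)$ gives $\tau_i(s,B)\le T+T+12T$. ∎

## D Proof of Theorem 2

Let $(j,h)$ attain the relevant minimum, let $s$ be its sample threshold, and put $N'=N_j(h)\ge2s$. Only the measurements in this ball are used. Define $\mathcal L(H)=\frac1{N'}\sum_\ell\langle A_\ell,H\rangle A_\ell$.

On a breadth-first tree rooted at $j$, a matrix of $O(hB)$ bits can be broadcast in $O(h)$ rounds by pipelining. Local matrices of this size can likewise be summed at $j$ in $O(h)$ rounds. The rounded factors of the final estimate fit in one message, and reach $i$ in $\operatorname{dist}(i,j)$ rounds. If $h=0$, agent $j$ does all computations alone, with $p=d$ below.

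**(i)** By (4), $\mathcal L(Z)$ has the law of $\frac{|y|^2}{N'}Z+\frac{|y|}{N'}(\Xi-\langle\Xi,Z\rangle Z)$. Round every entry of every $y_\ell A_\ell$ to a multiple of $1/(Nd)$, and let $M$ be the average of the rounded matrices. With probability at least $0.98$, all these entries are at most $(Nd)^C$ in absolute value, and

$$\|M-Z\|\le C\sqrt{d/N'}.$$

Let $p=\min\{d,\lfloor hB/(dw)\rfloor\}$, which is at least a large multiple of $r$. Draw a random sign matrix $\Omega\in\mathbb R^{d\times p}$ from the shared seed. Let $V$ contain the top $r$ singular vectors of $M$. With probability at least $0.98$, $\|\Omega\|\le C\sqrt d$ and $\sigma_r(V^\top\Omega)\ge\sqrt p/2$ [24, Theorem 4.6.1].

Let $q$ be the least positive odd integer with $q\ge\log(d/p)/\log(N'/s)$. Compute $M^q\Omega$ and $M^{q+1}\Omega$ by repeated broadcasting and summing. After a common rescaling, all entries are integers with $O(q\log(Nd))\le w$ bits. So the computation is exact and takes $O(hq)$ rounds.

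Let $P$ project onto the range of $M^q\Omega$. By [19, Theorems 9.1 and 9.2],

$$\|(I-P)M\|\le\left(1+\frac{\|\Omega\|^2}{\sigma_r^2(V^\top\Omega)}\right)^{1/(2q)}\sigma_{r+1}(M)\le C\sqrt{\frac{N'}s}\sqrt{\frac d{N'}}=C\sqrt{\frac ds}.$$

Agent $j$ can form $PMP$ from the two products. Its best symmetric rank-$r$ approximation $\hat Z$ satisfies $\|\hat Z-Z\|\le C\sqrt{d/s}$. Hence $\|\hat Z-Z\|_F\le C\sqrt{dr/s}\le\varepsilon/2$, which leaves room for the final rounding. Since $\log(d/p)\le\log2+\log_+(d^2w/(hB))$, the round count follows.

**(ii)** First run (i) on the chosen ball to accuracy $\lambda/4$. The word length $w$ suffices because $\lambda^{-2}\le N$. By the Gaussian restricted isometry bound [3], with probability at least $0.98$,

$$\|\mathcal L(H)-H\|\le C\sqrt{dr/N'}\,\|H\|_F\qquad\text{for all }H\in\mathbb S\text{ of rank at most }2r.$$

Suppose $\|\hat Z-Z\|_F\le\lambda/4$. Let $\hat U$ and $U$ be orthonormal bases of the ranges of $\hat Z$ and $Z$. Then $\sigma_r(U^\top\hat U)\ge1/2$. Put

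$$M=\hat Z+\mathcal L(Z-\hat Z)=:Z+E,$$

let $P$ project onto the range of $M\hat U$, and update $\hat Z^+=PMP$. This takes a constant number of broadcasts and sums of $d\times r$ matrices.

From $(I-P)M\hat U=0$ and $Z=Z\hat U(U^\top\hat U)^{-1}U^\top$, we get $\|(I-P)Z\|\le2\|E\|$. Thus $\|\hat Z^+-Z\|\le5\|E\|$. Since $\lambda^2\le1/r$, we have $s\ge16C_0dr^2$, and so

$$\|\hat Z^+-Z\|_F\le\tfrac12\sqrt{s/N'}\,\|\hat Z-Z\|_F.$$

Rounding to $w$-bit words perturbs $M\hat U$ and $PMP$ additively. In the same estimates, this adds at most $\min\{\varepsilon,\lambda\}/8$. The error therefore stays at most $\lambda/4$, and is at most $\varepsilon/2$ after $\lceil2\log(1/\varepsilon)/\log(N'/s)\rceil$ updates. ∎

## E Proof of Corollary 1

For both thresholds $s\asymp dr$, we have $\log(N/s)\asymp L:=\log(N/dr)\lesssim\log d$. For the upper bounds, use Theorem 2 with $j=i$ and with $h=1$, $h=O(\log m)$ and $h=O(h_0)$, respectively. Part (ii) gives the statement for error $d^{-a}$; its updates need only $O(\log d)$ bits per entry.

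For the lower bounds, take any ball with $N_j(h)\ge2s$. We claim that

$$\frac h{\log(N_j(h)/s)}\gtrsim h_1,\qquad\text{where }h_1=\frac1L,\quad\frac{\log m}L,\quad h_0,\quad\text{respectively}.$$

On the complete graph this follows from $h\ge1$. With bounded degree, $h\gtrsim\log(N_j(h)/n)$, and $\log(x/n)/\log(x/s)$ is nonincreasing in $x>s$ because $n\le s$. On a grid, $N_j(h)/s\lesssim(h/h_0)^D$. This proves the claim.

Put $h_2=d^{1/(2a)}$ in the first two cases and $h_2=h_0d^{1/(2a)}$ in the third. If $h\le h_2$, then $\log_+(d^2/(hB))\gtrsim\log d$. If $h>h_2$, then $h\gtrsim h_1\log d$. Either way, (3) is at least of order $h_1\log d$.

With arbitrarily long messages, the last term of (3) vanishes. What remains is the radius needed to collect order $dr$ measurements, which is the last column of the table. ∎

## F Proofs of the Results in Appendix A

### F.1 Proof of Lemma 1

Let $U$ be the first $r$ columns of a Haar matrix $O\in SO(d)$. The map $O\mapsto Z$ is $(2/\sqrt r)$-Lipschitz. In the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4\ge d/8$ [22]. By the Bakry–Émery and Otto–Villani theorems [21], a law with weighted curvature at least $\kappa>0$ has Poincaré constant at most $1/\kappa$ and satisfies $\mathsf W_2^2\le2\mathsf D/\kappa$. Lifting $\nu$ to $SO(d)$ gives (i).

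For skew-symmetric $S$, the second derivative of $\langle H,Z\rangle$ along $e^{tS}O$ is $\langle H,[S,[S,Z]]\rangle$. Its absolute value is at most

$$4\|H\|\,\|S\|_F^2/\sqrt r\le d\|S\|_F^2/16.$$

So the lift of $\mu_H$ has Poincaré constant at most $16/d$.

This lift is invariant under changing the signs of any two columns of $O$, so each column has mean zero. The Poincaré inequality for linear functions then gives $\mathbb EUU^\top\preceq(16r/d)I_d$. Applying it again, for any $M\in\mathbb S$,

$$\operatorname{Var}\langle M,Z\rangle\le\frac{16}d\cdot\frac4r\,\mathbb E\|MU\|_F^2\le\frac{C\|M\|_F^2}{d^2}.\qquad∎$$

### F.2 Proof of Lemma 2

The posterior of $Z^0$ is $\mu_{\beta Y^0}$. The Jacobian of $F(Y^0)=\mathbb E[f\mid Y^0]$ is $DF=\beta\operatorname{Cov}(f,Z^0\mid Y^0)$. Cauchy–Schwarz, applied to each coordinate of $f$, gives

$$\|DF\|_{\rm HS}^2\le\beta^2\,\|\operatorname{Cov}(Z^0\mid Y^0)\|.$$

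With probability at least $1-2e^{-cd}$ we have $\|Y^0\|\le3\sqrt d$, and Lemma 1(ii) applies. Otherwise the covariance has norm at most one. So $\mathbb E\|DF\|_{\rm HS}^2\le C\beta^2/d^2$. The Poincaré inequality for the product law of $(O,\Xi)$ gives

$$\mathbb E\|F-\mathbb EF\|_F^2\le\Big(1+\frac{64\beta^2}{dr}\Big)\mathbb E\|DF\|_{\rm HS}^2\le\frac{C\beta^2}{d^2}.\qquad∎$$

### F.3 Proof of Lemma 3

**Step 1: A small-ball bound.** We show that

$$\mu\big(\operatorname{dist}_F(Z,\mathcal E)\le\epsilon\big)\le C^{dr}\epsilon^{dr/100},\qquad0<\epsilon\le1.\tag{22}$$

Let $q=\lfloor d/4\rfloor\ge d/5$. Let $U_1,U_2$ be the first two blocks of $q$ rows of $U$. Let $\mathcal P$ project $\mathbb R^{q\times q}$ onto the orthogonal complement of the $(1,2)$ blocks of the matrices in $\mathcal E$. Then

$$\operatorname{rank}\mathcal P\ge q^2/2,\qquad\operatorname{dist}_F(Z,\mathcal E)\ge\|\mathcal P(U_1U_2^\top)\|_F/\sqrt r.$$

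The stacked block $V=(U_1;U_2)$ has density [23, Chapter 7]

$$\pi^{-qr}\prod_{j=1}^r\frac{\Gamma(\frac{d-j+1}2)}{\Gamma(\frac{d-j+1}2-q)}\ \det(I-V^\top V)^{(d-2q-r-1)/2}\ \le\ \Big(\frac d{2\pi}\Big)^{qr}$$

on $\{V^\top V\preceq I\}$, where $\Gamma(\cdot)$ is the gamma function. On this set $\|V\|_F^2\le r$. So the density is at most $e^{dr/2}$ times that of a matrix with independent $\mathcal N(0,1/d)$ entries.

Let $H_1,H_2\in\mathbb R^{q\times r}$ be independent standard Gaussian matrices. For $S\succeq0$, let $\mathcal T(S)$ be the compression of $I_q\otimes S$ to the range of $\mathcal P$. By Markov's inequality and integration over $H_1$, the left side of (22) is at most

$$e^{dr}\,\mathbb E\exp\Big(-\frac{\|\mathcal P(H_1H_2^\top)\|_F^2}{2\epsilon^2d}\Big)=e^{dr}\Theta,\qquad\Theta:=\mathbb E\det\big(I+\epsilon^{-2}\mathcal T(H_2H_2^\top/d)\big)^{-1/2}.$$

Let $S$ be the sum of $p=\lceil d/r\rceil$ independent copies of $H_2H_2^\top/d$. For positive semidefinite matrices, $\det(I+M+M')\le\det(I+M)\det(I+M')$. Hence

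$$\Theta^p\le\mathbb E\det\big(I+\epsilon^{-2}\mathcal T(S)\big)^{-1/2}.$$

The matrix $\tilde S=S(I+S)^{-1}$ satisfies $\tilde S\preceq S$ and $\tilde S\preceq I$. By eigenvalue interlacing, $\det\mathcal T(\tilde S)\ge(\det\tilde S)^q$. Also, $\det\tilde S\ge e^{-\operatorname{tr}S}\det S$. Therefore

$$\Theta^p\le\epsilon^{q^2/2}\,\mathbb E(\det\tilde S)^{-q/2}\le\epsilon^{q^2/2}\big(\mathbb E(\det S)^{-q}\big)^{1/2}\big(\mathbb Ee^{q\operatorname{tr}S}\big)^{1/2}.$$

The Wishart determinant $\det(dS)$ is a product of $q$ independent chi-squared variables, each with $\kappa\ge d-q$ degrees of freedom. For each of them,

$$\mathbb E(\chi_\kappa^2/d)^{-q}=\prod_{j=1}^q\frac d{\kappa-2j}\le4^q.$$

Moreover, $\mathbb Ee^{q\operatorname{tr}S}=(1-2q/d)^{-qpr/2}\le2^{qd}$. Thus $\Theta^p\le C^{d^2}\epsilon^{d^2/50}$. Since $d/r\le p\le2d/r$, (22) follows.

**Step 2: Change of measure.** Let $\psi$ be the norm of the projection of $Z$ onto $\mathcal E$, and let $\Phi=-\log(1-\psi^2)$. We must bound $\mathbb E_\nu\Phi$.

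By (8) and Lemma 1(ii) with $H=0$, $\mathbb E_\mu\psi^2\le r/d+Ck/d^2$. Since $\psi$ is 1-Lipschitz, Lemma 1(i) gives

$$\mathbb E_\nu\psi^2\le C\Big(\frac{\mathsf D(\nu\|\mu)}{dr}+\frac k{d^2}+\frac rd\Big).$$

By (22), there is a universal $t_0$ such that $\mu(\Phi>t_0+t)\le e^{-tdr/200}$ for all $t\ge0$. Hence $\mathbb E_\mu\exp(\frac{dr}{400}(\Phi-t_0)_+)\le2$. The variational formula for relative entropy yields

$$\mathbb E_\nu(\Phi-t_0)_+\le\frac{400}{dr}\big(\mathsf D(\nu\|\mu)+\log2\big).$$

Finally, $\Phi\le C\psi^2+(\Phi-t_0)_+$ and $1/(dr)\le r/d$. Adding the two estimates proves the lemma. ∎
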